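# Two Extrapolation Points Accelerate Inertial Block Proximal Linearized Methods: The Exact Rates $k^{-2}$, $k^{-3/2}$ and $k^{-1}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertial block proximal linearized methods extrapolate each block just before updating it. They are fast in practice, but their known guarantees have the same order as those without inertia. We determine when this kind of inertia accelerates convex composite problems, and by how much. With one extrapolation point, the best worst-case rate is $k^{-1}$. With two points and a fixed block order, it is $k^{-2}$ if the order is consistent in Young's sense, as it always is for two blocks, and $k^{-1}$ otherwise. If the order may change between sweeps, it is $k^{-2}$ when the blocks interact through a bipartite graph and $k^{-3/2}$ when they do not. The accelerated rates are attained by evaluating the gradient halfway between the iterate and the proximal center. The lower bounds allow adaptive extrapolation parameters in an explicit stable range, restarts, and full knowledge of the instance. We also obtain accelerated local rates for $\ell_0$-constrained nonnegative matrix and CP factorization.

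## 1. Introduction

We study the multiblock problem

$$\min_x\; J(x)=H(x_1,\dots,x_N)+\sum_{i=1}^N F_i(x_i),\tag{1}$$

where $H$ is smooth and each $F_i$ is proper and lower semicontinuous. Constrained matrix and tensor factorizations are the standard examples. A sweep of an inertial block proximal linearized (IBPL) method visits each block once and computes

$$z_i^k=x_i^k+\alpha_i^kv_i^k,\qquad y_i^k=x_i^k+\beta_i^kv_i^k,\qquad x_i^{k+1}\in\operatorname{prox}_{\sigma_iF_i}\big(z_i^k-\sigma_i\nabla h_i^k(y_i^k)\big).\tag{2}$$

Here $v^k=x^k-x^{k-1}$, and $h_i^k$ is $H$ as a function of block $i$, with the other blocks held at their latest values.

The choice $\alpha=\beta=0$ is PALM [1]. Xu and Yin [2, 3] use one extrapolation point, $\alpha=\beta$. Pock and Sabach [4] introduced two points, and Hien, Gillis and Patrinos [5] found two better than one in experiments. Yang's IBPL$^+$-TP [6] adds an acceptance test so that $\alpha$ and $\beta$ can be chosen independently. On the tensor data in [6], the best constant pair tested was $(\alpha,\beta)=(1,\tfrac12)$, outside the range of that paper's global convergence theorem. This observation is our starting point.

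However, these works do not show that inertia improves the order of convergence, or that the second point is needed. Acceleration is known for other block schemes. They use full gradients [7], exact minimization over one of two blocks [8], independent sampling [9], extrapolated gradients [10], or a symmetric sweep started from a fully extrapolated point [11]. Long steps accelerate certain linear problems [12, 13]. On the negative side, there is numerical evidence that the scheme of [9] loses its acceleration when run cyclically [14]. To our knowledge, the best rate attainable by (2) was unknown for every $N\ge2$.

To find it, we write a sweep as a damped second-order system with an extra skew-symmetric term. The damping can vanish only at $(\alpha,\beta)=(1,\tfrac12)$, and the block order decides whether the skew term can be removed. Consistent orders are due to Young [12], and removing such a term by a shift of time goes back to Garabedian's study of over-relaxation [15]. We also use an energy with a kinetic term, as in [4, 16], and momentum weights of the kind in [17].

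### 1.1 Contributions

(1) We prove that (2) with $\beta=\alpha/2$ attains the rate $k^{-2}$ in a consistent order. With back-and-forth sweeps it attains $k^{-3/2}$ for any number of blocks (Theorem 2).

(2) We prove matching lower bounds, which gives the classification in Theorem 1. We also show that the acceptance test of [6] prevents acceleration in the worst case (Theorem 3).

(3) For the two nonconvex applications in [6], we obtain local complexities $O(\kappa^{1/2}\log\frac1\varepsilon)$ and $O(\kappa^{2/3}\log\frac1\varepsilon)$, where $\kappa$ is the local condition number (Theorem 5).

## 2. Notations and mathematical definitions

Norms are Euclidean, $\|v\|_M^2=\langle Mv,v\rangle$, and $F(x)=\sum_iF_i(x_i)$. The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $N$ unless stated otherwise.

| Notation | Meaning |
|---|---|
| $J^*$, $X^*$ | optimal value and solution set |
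| $L_i$ | Lipschitz constant of $\nabla_iH$ in block $i$ |
| $j\prec i$ | block $j$ is updated before block $i$ in a sweep |
| $A=B+D+B^{\mathsf T}$ | splitting of a symmetric matrix: $D$ is block diagonal and $B$ holds the blocks $A_{ij}$ with $j\prec i$ |
| $\Omega$ | the skew matrix $\frac12(B-B^{\mathsf T})$ |

Thus $B=\frac12(A-D)+\Omega$ and $\|\Omega\|\le C\|A\|$.

### 2.1 Block orders

**Definition 1.** Let $G$ be a graph on the blocks. A matrix $A$ is *supported by* $G$ if $A_{ij}=0$ for all nonadjacent $i\neq j$. The function $H$ is supported by $G$ if all its Hessians are.

**Definition 2.** Traverse a cycle of $G$, counting $+1$ for each step to a later block and $-1$ for each step to an earlier one. The total is the *winding* of the cycle. An order is *consistent* if every cycle has winding zero.

**Proposition 1.**

(i) Reversing the order changes $\Omega$ to $-\Omega$. Under a uniformly random order, $\Omega$ has mean zero.

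(ii) For a consistent order there is a diagonal matrix $T$ with $\|T\|\le N/2$ such that $\Omega=TA-AT$ for every symmetric $A$ supported by $G$.

(iii) A bipartite graph has a consistent order. An odd cycle has nonzero winding in every order.

*Proof.* (i) Reversal exchanges $B$ and $B^{\mathsf T}$ and preserves the uniform distribution.

(ii) Sum the increments $\pm\frac12$ along paths from a root in each component. By consistency this defines numbers $\tau_i$ with $\tau_i-\tau_j=\frac12$ whenever $j\prec i$ are adjacent. Let $T$ multiply block $i$ by $\tau_i$.

(iii) Put one side of the bipartition first, so that the signs alternate along every cycle. An odd number of signs cannot sum to zero. ∎

### 2.2 Parameter rules

A *run* is a sequence of sweeps (2) that starts with $v=0$ and keeps its step sizes fixed. A *rule* performs runs, each starting from the initial point or any earlier iterate. It may choose its parameters in any way, with full knowledge of $J$.

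**Definition 3.** A rule is *admissible* if every block update satisfies

$$\sigma_i>0,\quad\sigma_iL_i\le1,\qquad 0\le\alpha_i^k\le1,\qquad 0\le\alpha_i^k-\sigma_iL_i\beta_i^k\le1-\tfrac12\sigma_iL_i.\tag{3}$$

It is *uniform* if $\sigma_i,\alpha_i^k,\beta_i^k$ do not depend on $i$.

**Remark 1.** (i) For $\sigma_iL_i\le1$, condition (3) holds whenever $0\le\alpha/2\le\beta\le\alpha\le1$. This includes every one-point method with momentum in $[0,1]$. Its last inequality is a stability boundary (Proposition 2).

(ii) Some restriction is needed. Take $F=0$ and step $\varepsilon h$, and let $\alpha=\beta$ alternate between $\varepsilon b$ and $1/\varepsilon$. As $\varepsilon\to0$, two sweeps become one full-gradient heavy-ball step, and the block structure disappears.

## 3. The midpoint IBPL method and the main theorem

**Assumption 1.**

(i) $H$ is convex, $C^2$ and supported by $G$. Its Hessian has norm at most $L$ and is $L_2$-Lipschitz.

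(ii) Each $F_i$ is proper, lower semicontinuous and convex.

(iii) $X^*\ne\emptyset$, $\;0<r_0:=J(x^0)-J^*<\infty$, and $\operatorname{dist}(x,X^*)\le R$ whenever $J(x)\le J(x^0)$.

From here on $L_2$ always denotes the Hessian constant. We set $\Lambda=\max\{L,\,L_2R,\,r_0/R^2\}$.

> **Algorithm 1: midpoint IBPL**
>
> **Input:** $x^{-1}=x^0$, a step $\sigma>0$, an even integer $a\ge2$.
>
> **For** $k=0,1,2,\dots$, perform the sweep (2) with
> $$\sigma_i=\sigma,\qquad \alpha_i^k=\alpha_k:=\frac{k}{k+a},\qquad \beta_i^k=\frac{\alpha_k}{2}.$$

The gradient point $y_i^k$ is the midpoint of $x_i^k$ and $z_i^k$. No function values or restarts are used.

**Theorem 1.** Let $G$ have at least one edge. Consider the uniform admissible rules in one row of the following table.

| Extrapolation points | Block order | $p$ |
|---|---|---|
| one ($\alpha=\beta$) | fixed or free | $1$ |
| two | fixed and consistent | $2$ |
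| two | fixed and not consistent | $1$ |
| two | free in each sweep, $G$ bipartite | $2$ |
| two | free in each sweep, $G$ not bipartite | $3/2$ |

For every $K\ge1$ the following hold.

(i) Some rule in that row, which needs only $G$, $K$ and $\Lambda$, achieves $J(x^K)-J^*\le C\Lambda R^2K^{-p}$ on every problem satisfying Assumption 1.

(ii) There is a strongly convex quadratic satisfying Assumption 1 on which every rule in that row has $J(x)-J^*\ge c\Lambda R^2K^{-p}$ at every iterate computed within $K$ sweeps.

**Remark 2.** For fully coupled blocks, the best exponent is $2$ when $N=2$. When $N\ge3$, it is $1$ for a fixed order and $3/2$ for changing orders.

The lower bounds use uniformity only in the third row. For block-dependent parameters, we prove that row when the steps are bounded below (Theorem 4(iii)), and its spectral analogue when the parameters are constant (Proposition 2).

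## 4. Convergence analysis

**Theorem 2.** There are constants $a_0$ and $c_0\in(0,1]$, depending only on $N$, with the following property. Suppose that Assumption 1 holds, $a\ge a_0$, and

$$\sigma L\le1,\qquad \sigma r_0\le R^2,\qquad \sigma L_2R\le c_0.$$

Then Algorithm 1 satisfies

$$J(x^k)-J^*\le\frac{4a^2R^2}{\sigma(k+a)^2}\tag{4}$$

(i) for all $k$, if the order is fixed and consistent;

(ii) for $k\le(\sigma L)^{-2}$, if each sweep reverses the order of the previous one;

(iii) in expectation for $k\le(\sigma L)^{-2}$, if $H$ is quadratic and the orders are independent and uniformly random.

The proof has three steps. We rewrite a sweep as one equation, show that an energy decreases, and show that it falls by a factor of four whenever $k+a$ doubles.

We first normalize. Fix $x^*\in X^*$, move the linear function $\langle\nabla H(x^*),x\rangle$ from $H$ to $F$, and subtract constants. The iterates are unchanged, and now $H,F\ge0$ and both vanish on $X^*$. Next replace $J(x)$ by $\sigma R^{-2}J(Rx)$. In the proof we may therefore assume

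$$\sigma=R=1,\qquad L\le1,\qquad r_0\le1,\qquad L_2\le c_0,\qquad J^*=0.$$

Let $A_k=\nabla^2H(x^k)$, and let $B_k,D_k,\Omega_k$ refer to the order of sweep $k$. Put

$$\nu_k=1-\alpha_k=\frac a{k+a},\qquad d^k=v^{k+1}-\alpha_kv^k,\qquad M_k=I-\tfrac12D_k,\qquad E_k=J(x^k)+\tfrac12\|v^k\|_{M_k}^2.$$

Then $\frac12I\preceq M_k\preceq I$ and $\|M_{k+1}-M_k\|\le L_2\|v^{k+1}\|$. It suffices to prove $E_k\le4\nu_k^2$.

### 4.1 The equation of a sweep

**Lemma 1.** There is $\xi^{k+1}\in\partial F(x^{k+1})$ such that

$$M_kd^k+\Omega_kv^{k+1}+\nabla H(x^k)+\tfrac12A_kv^{k+1}+\xi^{k+1}=O\big(L_2(\|v^k\|^2+\|v^{k+1}\|^2)\big).\tag{5}$$

*Proof.* Let $g_i^k=\nabla h_i^k(y_i^k)$. The optimality condition in (2) is $d^k+g^k+\xi^{k+1}=0$. Up to the error in (5), Taylor expansion at $x^k$ gives

$$g^k=\nabla H(x^k)+B_kv^{k+1}+\tfrac{\alpha_k}2D_kv^k.$$

Substitute $B_k=\frac12(A_k-D_k)+\Omega_k$. The terms containing $D_k$ combine to $-\frac12D_kd^k$. ∎

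### 4.2 Monotonic decrease of the energy

**Lemma 2.** If $c_0$ is small enough and $E_k\le4\nu_k^2$, then

$$E_{k+1}\le E_k-\tfrac18\big(\nu_k\|v^k\|^2+\|d^k\|^2\big).\tag{6}$$

For quadratic $H$, no condition on $E_k$ is needed.

*Proof.* Take the inner product of (5) with $v^{k+1}$. The skew term vanishes, and

$$\begin{aligned}
2\langle M_kd^k,v^{k+1}\rangle&=\|v^{k+1}\|_{M_k}^2-\alpha_k^2\|v^k\|_{M_k}^2+\|d^k\|_{M_k}^2,\\
\langle\nabla H(x^k)+\tfrac12A_kv^{k+1},v^{k+1}\rangle&=H(x^{k+1})-H(x^k)+O(L_2\|v^{k+1}\|^3),\\
\langle\xi^{k+1},v^{k+1}\rangle&\ge F(x^{k+1})-F(x^k).
\end{aligned}$$

Using $1-\alpha_k^2\ge\nu_k$ and $\|v^{k+1}\|\le\|v^k\|+\|d^k\|$, we obtain

$$E_{k+1}\le E_k-\tfrac14\big(\nu_k\|v^k\|^2+\|d^k\|^2\big)+CL_2\big(\|v^k\|^3+\|d^k\|^3\big).\tag{7}$$

This proves the quadratic case, where the last term is absent.

In general, the hypothesis gives $\|v^k\|\le4\nu_k$ and $J(x^k)\le4$. In each block, combine the descent lemma, the subgradient inequality for $F_i$, and $\|\nabla h_i^k(x_i^k)-g_i^k\|\le\frac12\|v_i^k\|$. Summing over blocks gives

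$$0\le J(x^{k+1})\le J(x^k)-\tfrac12\|v^{k+1}\|^2+\tfrac32\|v^k\|\|v^{k+1}\|.$$

Hence $\|v^{k+1}\|\le C$ and $\|d^k\|\le C$. The last term of (7) is therefore at most $Cc_0(\nu_k\|v^k\|^2+\|d^k\|^2)$, and (6) follows. ∎

### 4.3 Decrease over a window

Put $k_j=(2^j-1)a$ and $\mathcal E_j=E_{k_j}$. Window $j$ consists of the $n=2^ja$ indices $k_j\le k<k_{j+1}$. On it, $a/(2n)\le\nu_k\le a/n$.

**Lemma 3.** Suppose that (6) holds for all $k<k_{j+1}$. In cases (ii) and (iii) of Theorem 2, suppose also that $L^2n\le a$. Then

$$\mathcal E_{j+1}\le C_1\Big(\frac{\sqrt{a\mathcal E_j}}{n}+\frac{\mathcal E_j}{\sqrt a}\Big),\tag{8}$$

where $C_1$ depends only on $N$. In case (iii), the left side is replaced by its expectation given the first $k_j$ sweeps.

*Proof.* Write $E=\mathcal E_j$ and $e^k=x^k-\operatorname{proj}_{X^*}(x^k)$. Since $X^*$ is closed and convex, $\|e^{k+1}-e^k\|\le\|v^{k+1}\|$. For $k_j\le k\le k_{j+1}$, monotonicity of the energy gives

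$$\|e^k\|\le1,\qquad\|v^k\|^2\le4E,\qquad\|\nabla H(x^k)\|^2\le2LH(x^k)\le2E.$$

Unmarked sums below are over the window. Summing (6) and applying Cauchy–Schwarz gives

$$S:=\sum_{k=k_j}^{k_{j+1}}\|v^k\|^2\le\frac{20nE}a,\qquad\sum\nu_k\|v^k\|\le\sqrt{8aE},\qquad\sum\|d^k\|\le\sqrt{8nE}.$$

Call a quantity *small* if it is $O(\sqrt{aE}+nE/\sqrt a)$. Then $\sqrt E$, $S$, $\sqrt{nES}$ and $\sum\nu_k\|v^k\|$ are small. In cases (ii) and (iii), so is $L\sum\|d^k\|$.

In case (i), take $T$ from Proposition 1 and put $q^k=T(\nabla H(x^{k+1})-\nabla H(x^k))$. In the other cases put $T=0$ and $q^k=\Omega_kv^{k+1}$. Let $\tilde x^k=x^k+(\frac12I-T)v^{k+1}$. Taylor expansion, together with $\Omega_k=TA_k-A_kT$ in case (i), gives

$$\nabla H(x^k)+\big(\tfrac12A_k+\Omega_k\big)v^{k+1}=\nabla H(\tilde x^k)+q^k+O(\|v^{k+1}\|^2).$$

Convexity and the descent lemma give

$$\langle\nabla H(\tilde x^k)+\xi^{k+1},e^{k+1}\rangle\ge J(x^{k+1})-\tfrac12\|x^{k+1}-\tilde x^k\|^2.$$

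Taking the inner product of (5) with $e^{k+1}$ and summing, we obtain

$$\sum J(x^{k+1})\le CS-\sum\langle d^k,M_ke^{k+1}\rangle-\sum\langle q^k,e^{k+1}\rangle.\tag{9}$$

For the first sum on the right, write $d^k=v^{k+1}-v^k+\nu_kv^k$. We have $\|M_ke^{k+1}\|\le1$ and

$$\|M_ke^{k+1}-M_{k-1}e^k\|\le\|v^{k+1}\|+\|v^k\|.$$

Summation by parts bounds this sum in absolute value by $C(\sqrt E+S)+\sum\nu_k\|v^k\|$, which is small. The second sum depends on the order.

*Case (i).* Summation by parts shows that it equals

$$\Big[\langle\nabla H(x^k),Te^k\rangle\Big]_{k_j}^{k_{j+1}}-\sum\langle\nabla H(x^k),T(e^{k+1}-e^k)\rangle=O\big(\sqrt E+\sqrt{nES}\big),$$

which is small.

*Case (ii).* Here $\|\Omega_k+\Omega_{k+1}\|\le C\|v^{k+1}\|$. Since $n$ is even, we can group consecutive terms in pairs. A pair equals

$$\langle\Omega_k(v^{k+1}-v^{k+2}),e^{k+1}\rangle+O\big(\|v^{k+1}\|^2+\|v^{k+2}\|^2\big).$$

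Now $\|\Omega_k\|\le CL$ and $v^{k+2}-v^{k+1}=d^{k+1}-\nu_{k+1}v^{k+1}$, so the total is small.

*Case (iii).* Each term equals

$$\alpha_k\langle\Omega_kv^k,e^k\rangle+O\big(L\|d^k\|+\|v^{k+1}\|^2\big).$$

The first part has conditional mean zero, and the errors have a small sum.

Finally, $n\mathcal E_{j+1}\le\sum E_{k+1}\le\sum J(x^{k+1})+S$. Together with (9), this proves (8). ∎

### 4.4 Convergence rate

*Proof of Theorem 2.* Take $a_0=64C_1^2$. We show by induction that $\mathcal E_j\le4^{-j}=a^2/n^2$ and that (6) holds for $k<k_j$. For $j=0$ this is $r_0\le1$.

Suppose it holds for $j$. Since $a^2/n^2\le4\nu_k^2$ on window $j$, Lemma 2 applies successively to every index in that window. This gives (6) and $E_k\le4\nu_k^2$ there. Lemma 3 then gives

$$\mathcal E_{j+1}\le2C_1a^{-1/2}\,4^{-j}\le4^{-j-1}.$$

This proves (i).

If $k\le L^{-2}$, every window before the one containing $k$ has $n\le(k+a)/2\le aL^{-2}$. The same induction therefore proves (ii).

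In case (iii), (6) always holds. By Jensen's inequality the expectations $\mathbb E\,\mathcal E_j$ satisfy (8), and the induction applies to them. ∎

**Corollary 1.** Let Assumption 1 hold with $H$ quadratic and $J-J^*\ge\frac\mu2\operatorname{dist}(\cdot,X^*)^2$, where $\kappa=L/\mu\ge1$. Put $p=2$ for a consistent order and $p=3/2$ for back-and-forth sweeps. Choose $a\geq a_0$ and

$$K=\big\lceil(32a^2\kappa)^{1/p}\big\rceil,\qquad\sigma=K^{p-2}/L.\tag{10}$$

Then $J(x^K)-J^*\le r_0/4$.

*Proof.* Apply (4) with $L_2=0$ and $R^2=2r_0/\mu$. ∎

## 5. Lower bounds

Every iterate computed within $K$ sweeps is reached from the initial point by a chain of runs, possibly truncated, whose total length is at most $K$. We bound how far such a chain can travel.

### 5.1 One extrapolation point and the acceptance test

IBPL$^+$-TP [6] accepts a sweep only if

$$J(x^k)-J(x^{k+1})\ge\rho\big(\|x^{k+1}-y^k\|^2+\|x^{k+1}-z^k\|^2\big)\tag{11}$$

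for a fixed $\rho>0$. Otherwise it performs a PALM sweep. The norm in [6] is the sum of the block norms, so its test implies (11).

The next theorem does not require joint convexity of $H$.

**Theorem 3.** Let each $F_i$ be convex and each $h_i^k$ be $m$-strongly convex.

(i) A run of $t$ sweeps with $\sigma_i\le1/L_i$ and $\alpha_i^k=\beta_i^k\in[0,1]$ satisfies

$$\sum_{k=1}^t\|v^k\|^2\le\frac2m\big(J(x^0)-J(x^t)\big).$$

(ii) With the test (11), arbitrary real extrapolation parameters, and steps satisfying $L_i\le1/\sigma_i^k\le\bar L$, every iteration satisfies

$$\|v^{k+1}\|^2\le\frac4m\Big(1+\frac{2\bar L^2}{m\rho}\Big)\big(J(x^k)-J(x^{k+1})\big).$$

*Proof.* Write $\phi_i=h_i^k+F_i$.

(i) The proximal model at $y_i^k$ majorizes $\phi_i$ and is $\sigma_i^{-1}$-strongly convex. Comparing its values at $x_i^{k+1}$ and $x_i^k$ gives the standard inequality

$$\phi_i(x_i^{k+1})\le\phi_i(x_i^k)+\tfrac12(\sigma_i^{-1}-m)\|x_i^k-y_i^k\|^2-\tfrac12\sigma_i^{-1}\|v_i^{k+1}\|^2.$$

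Use $\|x_i^k-y_i^k\|\le\|v_i^k\|$ and sum over $i$ and $k$.

(ii) A PALM sweep is covered by (i). For an accepted sweep put $\delta=J(x^k)-J(x^{k+1})$. As observed in [6],

$$g_i=\nabla h_i^k(x_i^{k+1})-\nabla h_i^k(y_i^k)+(z_i^k-x_i^{k+1})/\sigma_i^k\in\partial\phi_i(x_i^{k+1}).$$

By (11), $\|g\|^2\le2\bar L^2\delta/\rho$. Strong convexity of the $\phi_i$ gives

$$\delta\ge\tfrac m2\|v^{k+1}\|^2-\|g\|\|v^{k+1}\|\ge\tfrac m4\|v^{k+1}\|^2-\|g\|^2/m.$$

Combining the two bounds proves (ii). ∎

Apply this with $F=0$, $0<\mu\le\frac12$, and

$$H(x)=\tfrac12(x_1^2+x_2^2)-(1-\mu)x_1x_2,\qquad x^0=(1,1)/\sqrt2.\tag{12}$$

Here $m=R=1$, $r_0=\mu/2$ and $H(x)\ge\frac\mu2\|x\|^2$. Part (i) and Cauchy–Schwarz give $\|x-x^0\|^2\le K\mu$ within $K$ sweeps. For $\mu=1/(4K)$ we obtain $\|x\|\ge\frac12$, and hence

$$J(x)-J^*\ge\frac1{32K}.\tag{13}$$

Part (ii) likewise gives a lower bound of order $1/K$ for IBPL$^+$-TP. Its constant depends on $\rho$ and $\bar L$, but not on the momentum strategy.

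### 5.2 Cycles with nonzero winding

**Theorem 4.** Fix a cycle of $G$ and $K\ge1$. In each case below there is a strongly convex quadratic, with $F=0$, $R=1$, unit block Lipschitz constants and $\Lambda\le N$, on which the stated bound holds for all iterates computed within $K$ sweeps by an admissible rule.

(i) If the cycle is odd, then $J-J^*\ge cK^{-3/2}$ for all choices of orders.

(ii) If the rule is uniform and uses one order in which the cycle has nonzero winding, then $J-J^*\ge c/K$.

(iii) If all steps are at least a given $\underline\sigma\in(0,1]$ and the cycle has nonzero winding in every order used, then $J-J^*\ge c\,\underline\sigma/K$.

*Proof.* **The instance.** Number the blocks of the cycle by $\mathbb Z/\ell\mathbb Z$, and take each to be $\mathbb R^2=\mathbb C$. Put $\eta=\frac14\tan(\pi/\ell)$ and define the Hermitian matrix

$$(A^\circ x)_j=x_j-(\tfrac12+\mathrm i\eta)x_{j+1}-(\tfrac12-\mathrm i\eta)x_{j-1}.$$

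Its eigenvalues are $1-\cos\varphi+2\eta\sin\varphi$ for $\varphi=0,2\pi/\ell,\dots,2\pi(\ell-1)/\ell$. The value $\varphi=0$ gives the null vector $u=(1,\dots,1)/\sqrt\ell$. The other eigenvalues are

$$(1-\cos\varphi)\big(1+2\eta\cot(\varphi/2)\big)\ge\sin^2(\pi/\ell).$$

For $0<\mu\le\frac12$, let $A=(1-\mu)A^\circ+\mu I$ and $H(x)=\frac12x^*Ax$, and start at $u$. Any other block contributes $\frac12\|x_i\|^2$ and starts, and stays, at zero. Then $D=I$, $H(u)=\mu/2$ and $H(x)\ge\frac\mu2\|x\|^2$.

Each edge contributes $\pm(1-\mu)\eta/\ell$ to $\operatorname{Im}(u^*Bu)$. An order with winding $\chi\neq0$ therefore has

$$u^*\Omega u=\mathrm i\omega,\qquad\omega=(1-\mu)\eta\chi/\ell,\qquad|\omega|\ge c.\tag{14}$$

**The energy of a run.** Consider a run $x^0,\dots,x^t$ with $H(x^0)\le\mu/2$, and put $\delta=H(x^0)-H(x^t)$. Define

$$M=\operatorname{diag}\Big(\frac1{\sigma_i}-\frac12\Big),\qquad\Theta_k=\operatorname{diag}\Big(\frac{\alpha_i^k-\sigma_i\beta_i^k}{1-\sigma_i/2}\Big),\qquad d^k=v^{k+1}-\Theta_kv^k.$$

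By (3), $0\preceq\Theta_k\preceq I$, and the extreme entries of $M$ satisfy $M_+\ge M_-\ge\frac12$. The computation in Lemma 1 gives, now without error,

$$Md^k+\Omega_kv^{k+1}+\tfrac12A(x^k+x^{k+1})=0.\tag{15}$$

Take the real inner product with $v^{k+1}$ and sum:

$$2\delta=\|v^t\|_M^2+\sum_{k<t}\big(\|d^k\|_M^2+\|v^k\|_M^2-\|\Theta_kv^k\|_M^2\big).\tag{16}$$

Applied to every truncation of the run, this shows

$$H(x^k)\le H(x^0),\qquad\|x^k\|\le1,\qquad\|v^k\|_M^2\le\mu.\tag{17}$$

In particular, the decreases $\delta$ along a chain of runs are nonnegative and sum to at most $\mu/2$.

**Motion orthogonal to $u$.** Let $P=I-uu^*$, $S=\sum_{k\le t}\|v^k\|^2$ and $S_\perp=\sum_{k\le t}\|Pv^k\|^2$. Put $w^t=-v^t$, and for $k<t$ put

$$w^k=v^{k+1}-v^k=d^k-(I-\Theta_k)v^k.$$

Since $(1-\theta)^2\le1-\theta^2$ on $[0,1]$, identity (16) gives $\sum_{k\le t}\|w^k\|_M^2\le4\delta$. Summation by parts gives

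$$cS_\perp\le\sum_{k=1}^t\langle Av^k,v^k\rangle=-\sum_{k=0}^t\langle Ax^k,w^k\rangle.$$

By (15), $Ax^k=-Md^k+O(\|v^{k+1}\|)$ for $k<t$, and $Ax^t=-Md^{t-1}+O(\|v^t\|)$. Cauchy–Schwarz now yields

$$S_\perp\le C\big(\delta+\sqrt{S\delta/M_-}\big).\tag{18}$$

**Motion along $u$.** Let $\zeta_k=u^*v^k$. Multiplying (15) by $u^*$ gives

$$u^*Md^k+\mathrm i\omega_k\zeta_{k+1}=f_k,\qquad|f_k|\le\mu+C\|Pv^{k+1}\|.\tag{19}$$

In all three cases $|\omega_k|\ge c$. Also $|u^*Md^k|^2\le M_+\|d^k\|_M^2$. Since $S=\sum|\zeta_k|^2+S_\perp$, we obtain $S\le C(M_+\delta+\mu^2t+S_\perp)$. Insert (18) and absorb $\sqrt{S\delta}$ by Young's inequality:

$$S\le C(M_+\delta+\mu^2t).\tag{20}$$

A second bound comes from a block $i$ with $M_i=M_+$. By (17),

$$|\zeta_k|/\sqrt\ell\le|v_i^k|+\|Pv^k\|\le\sqrt{\mu/M_+}+\|Pv^k\|.$$

The same absorption gives

$$S\le C(\mu t/M_++\delta).\tag{21}$$

**Proof of (i).** Since $\min\{M_+\delta,\mu t/M_+\}\le\sqrt{\mu t\delta}$, bounds (20) and (21) imply

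$$S\le C\big(\delta+\mu^2t+\sqrt{\mu t\delta}\big).$$

By Cauchy–Schwarz, the sum of $S$ over a chain is at most $C(\mu\sqrt K+\mu^2K)$. Its endpoint therefore satisfies

$$\|x-u\|^2\le C(\mu K^{3/2}+\mu^2K^2).$$

For $\mu=cK^{-3/2}$ with $c$ small, $\|x\|\ge\frac12$ and $H(x)\ge\mu/8$.

**Proof of (ii).** Now $M$ and $\Theta_k=\theta_k$ are scalars, and $\omega_k=\omega$. Inserting (20) into (18) gives $S_\perp\le C(\delta+\mu^2t)$. Equation (19) becomes

$$(M+\mathrm i\omega)\zeta_{k+1}=M\theta_k\zeta_k+f_k,\qquad\zeta_0=0.$$

With $\lambda=M/(M+\mathrm i\omega)$, solving this recurrence gives

$$u^*(x^t-x^0)=\sum_{k<t}\frac{f_k}{M+\mathrm i\omega}\sum_{l=0}^{t-1-k}\theta_{k+1}\cdots\theta_{k+l}\,\lambda^l.$$

The products lie in $[0,1]$ and do not increase with $l$. By Abel's inequality, the inner sum has modulus at most $2/|1-\lambda|=2|M+\mathrm i\omega|/|\omega|$. Hence

$$|u^*(x^t-x^0)|\le\frac2{|\omega|}\sum_{k<t}|f_k|\le C\big(\sqrt{t\delta}+\mu t\big).$$

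Summing over a chain gives $|u^*x-1|\le C(\sqrt{\mu K}+\mu K)$. For $\mu=c/K$, again $H(x)\ge\mu/8$.

**Proof of (iii).** Here $M_+\le1/\underline\sigma$. By (20), $\|x-u\|^2\le C(\mu K/\underline\sigma+\mu^2K^2)$. Take $\mu=c\,\underline\sigma/K$. ∎

### 5.3 Proof of Theorem 1

(i) For $p=2$, use Theorem 2(i) with $\sigma=c_0/\Lambda$, together with Proposition 1(iii). For $p=3/2$, use Theorem 2(ii) with $\sigma=c_0/(\Lambda\sqrt K)$.

For $p=1$, use PALM with $\sigma=1/\Lambda$, whose rate is known [18]. Indeed, its gaps $r_k=J(x^k)-J^*$ satisfy $r_k-r_{k+1}\ge\frac\Lambda2\|v^{k+1}\|^2$ and $r_{k+1}\le C\Lambda R\|v^{k+1}\|$. These give $r_K\le C\Lambda R^2/K$.

(ii) Place (12) on an edge of $G$, with the other blocks decoupled. Then (13) proves the first row. The third and fifth rows are Theorem 4(ii) and (i).

The derivation of (15)–(17) also applies to (12). It gives $\|v^k\|^2\le2\mu$, so $\|x-x^0\|\le K\sqrt{2\mu}$. Taking $\mu=1/(8K^2)$ proves the two rows with $p=2$. ∎

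### 5.4 Constant parameters outside the admissible range

**Proposition 2.** Fix an order, steps $\sigma_i>0$ and arbitrary real constants $\alpha_i,\beta_i$. On a quadratic, let $\varrho$ be the spectral radius of $(x^k,x^{k-1})\mapsto(x^{k+1},x^k)$.

(i) On the instance of Theorem 4 with nonzero winding, $\varrho\ge1-C\mu$.

(ii) Let the parameters be uniform and $0<\mu\le\frac12$. Consider the Hessians $\begin{pmatrix}b&\mu-b\\\mu-b&b\end{pmatrix}$ with $b\in\{\frac12,1\}$. If $\varrho\le1-\epsilon<1$ on both, then

$$|1-\alpha|\le21\sigma\mu/\epsilon,\qquad|\beta-\tfrac12|\le28\mu/\epsilon.$$

If $\alpha-\sigma\beta>1-\sigma/2$, then $\varrho>1$ for $b=1$ and all small $\mu$.

Thus, for bounded steps, any acceleration $\epsilon/\mu\to\infty$ forces $(\alpha,\beta)\to(1,\frac12)$.

*Proof.* Let $A$ have size $\ell$. The eigenvalues $\lambda_1,\dots,\lambda_{2\ell}$ of the iteration are the roots of $\det Q$, where

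$$Q(\lambda)=(\lambda-1)\operatorname{diag}\Big(\frac{\lambda-\alpha_i}{\sigma_i}+\beta_iA_{ii}\Big)+\lambda A+\lambda(\lambda-1)B.$$

Put $\Gamma=\operatorname{diag}\big((1-\alpha_i)/\sigma_i+\beta_iA_{ii}\big)$. The logarithmic derivative of $\det Q$ at $1$ is

$$\sum_j\frac1{1-\lambda_j}=\ell+\operatorname{tr}\big(A^{-1}(\Gamma+B)\big).\tag{22}$$

(i) The number $\operatorname{tr}(A^{-1}\Gamma)$ is real, and $A^{-1}=uu^*/\mu+O(1)$. By (14), the imaginary part of (22) is $\omega/\mu+O(1)$. For small $\mu$, some root therefore has $|1-\lambda_j|\le C\mu$. For the remaining $\mu$, enlarge $C$.

(ii) Here (22) equals

$$3+\frac{2b}{\mu(2b-\mu)}\Big(\frac{1-\alpha}\sigma+b\big(\beta-\tfrac12\big)\Big).$$

If $\varrho\le1-\epsilon$, its modulus is at most $4/\epsilon$, so the large bracket has modulus at most $7\mu/\epsilon$. Comparing $b=1$ with $b=\frac12$ gives the two bounds.

If $\varrho\le1$, every term on the left of (22) has positive real part. This is impossible for small $\mu$ when the bracket is negative. ∎

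## 6. Applications to $\ell_0$-SNMF and $\ell_0$-SNCP

In the two models of [6], $F_i$ is the indicator of $\{x_i\ge0,\ \|x_i\|_0\le s_i\}$. For sparse nonnegative matrix factorization (SNMF), $H=\frac12\|X-x_1x_2\|_F^2$. For sparse nonnegative CP decomposition (SNCP), $H=\frac12\|\mathcal X-[\![x_1,\dots,x_N]\!]\|_F^2$. Both problems are nonconvex and nonsmooth.

Let $x^*$ be a local minimizer, and let $V$ be the coordinate subspace of its support.

**Assumption 2.**

(i) Near $x^*$, the minimizers of $H|_V$ form a smooth manifold $\mathcal M$. At each of its points, the Hessian of $H|_V$ has the tangent space as its kernel, and its other eigenvalues lie in $[\mu,L]$ with $\mu>0$.

(ii) In each block, one of two conditions holds. Either $\partial_jH(x^*)>0$ for all entries $j$ outside the support, or the support has $s_i$ elements and every such $-\partial_jH(x^*)/L$ is less than the smallest nonzero entry of $x_i^*$.

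Part (i) allows the rescaling ambiguity of the factors. Part (ii) excludes ties in the projection. Put $\kappa=L/\mu$.

**Theorem 5.** Under Assumption 2, restart Algorithm 1 every $K$ sweeps, with $a\ge a_0$ and the parameters (10). Use $p=2$ and a fixed order for SNMF. Use $p=3/2$ and back-and-forth sweeps for SNCP.

From every $x^0\in V$ close enough to $x^*$, each run at least halves $J-J(x^*)$, and the iterates converge to a point of $\mathcal M$. For fixed $a$, reducing the gap by a factor $\varepsilon$ therefore takes $O(\kappa^{1/2}\log\frac1\varepsilon)$ sweeps for SNMF and $O(\kappa^{2/3}\log\frac1\varepsilon)$ for SNCP.

*Proof.* The proximal map keeps the largest positive entries, at most $s_i$ of them. By Assumption 2(ii) and $\sigma\le1/L$, sweeps near $x^*$ coincide with unconstrained sweeps for $H|_V$.

Let $\hat x$ be a nearest point of $\mathcal M$ to the start $x^0$ of a run, and put $\Delta=\|x^0-\hat x\|$. Let $\hat H$ be the quadratic Taylor polynomial of $H|_V-H(x^*)$ at $\hat x$. It is convex and has quadratic growth with constant $\mu$. Since $x^0-\hat x$ is orthogonal to the kernel of its Hessian, $\hat H(x^0)\ge\mu\Delta^2/2$.

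By Corollary 1, the run on $\hat H$ ends with value at most $\hat H(x^0)/4$. In the rest of this proof, constants may depend on $H$ and $K$, but are uniform for $\hat x$ near $x^*$. Since $K$ is fixed, the runs on $H|_V$ and $\hat H$ stay within $O(\Delta)$ of $\hat x$ and differ by $O(\Delta^2)$. Their objective gaps therefore differ by $O(\Delta^3)$. For small $\Delta$, the true gap is at least halved.

The distance traveled in a run is $O(\Delta)$, which is at most a constant times the square root of its initial gap. These bounds form a geometric series. Hence all runs remain in the required neighborhood, and the iterates converge to a point of $\mathcal M$. ∎

## 7. Conclusion

Within the admissible range, block-wise inertia improves the worst-case rate only when it uses two different extrapolation points. Placing the gradient point midway to the proximal center attains the best rate that the block order permits. That rate is $k^{-2}$ for two blocks and $k^{-3/2}$ for three or more fully coupled blocks, where the order must change between sweeps.

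The constants depend on $N$ and have not been optimized, and we report no experiments. The upper bounds assume a Lipschitz Hessian, and the nonconvex result is local. Step sizes that vary within a run are not covered by Theorem 1. For a fixed inconsistent order, adaptive block-dependent parameters combined with very small steps also remain open.
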